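# Exactly Optimal Sequential Detection of the Appearance and the Disappearance of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may appear and disappear any number of times, and after each observation one must decide whether it is present. Each observation is drawn afresh from one of two known, mutually absolutely continuous densities. No distribution is assumed for the durations, and the switching times may depend on past observations. For given steady-state error probabilities, we minimize the worst-case expected number of additional errors caused by an appearance, and the corresponding number for a disappearance. One procedure minimizes both exactly. It is the CUSUM statistic confined between two barriers, which amounts to Wald's sequential probability ratio test applied to the data in reverse order. The two minima are the expected sample sizes of that test, less one. The result holds at the error levels of any such test, hence at all nontrivial levels when the likelihood ratio is continuously distributed, and it implies the Wald–Wolfowitz theorem. When the probability of presence and a bound on the appearance rate are given, the minimax error at each time equals the Bayes risk of a truncated sequential test. For nonrandom switching times, a moving Shiryaev–Roberts sum is exactly optimal for appearances.

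## I. Introduction

Many surveillance systems must report not only that an object has arrived but also whether it is still there. A radar opens and closes tracks, a radio monitors the occupancy of a channel, and a satellite streak has two ends. Most of changepoint theory stops at the first alarm. For a permanent change, the CUSUM procedure minimizes Lorden's worst-case delay [2], [3]. For a transient change, the usual goal is an alarm before the signal ends [5]–[7]. Tartakovsky, Berenkov, Kolessa and Nikiforov [1] study this goal for a signal of unknown duration. They take the duration to be geometric, note that this assumption is strong, and do not require the disappearance to be detected.

This paper removes the assumption and adds the requirement. Accordingly, our criteria count erroneous decisions over the whole record. They differ from the first-alarm criterion of [1], and no result of [1] is used.

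Repeated switching has been treated exactly when the signal is a Markov chain with known rates [8], [9]. Confining the log-likelihood ratio between two barriers is also an old idea. Khasminskii and Lazareva [10] proved asymptotic efficiency of a simplified filter of this kind for a Markov signal. Gandy and Lau [11] used a CUSUM chart with an upper barrier to control false discoveries. Marano and Sayed [12] proposed the same recursion for adaptive decision making and approximated its performance. To our knowledge, no exact minimax property of it has been established.

We show that, for two known densities and switching times that may depend on the past, the two-barrier CUSUM is exactly optimal for appearances and disappearances simultaneously. The least favorable signal extends the construction of Ritov [4], in which a single change is timed using the observations. The link to Wald's test is the classical duality of reflecting and absorbing barriers [13].

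Section II gives the model and the criteria, and Section III gives the main theorem. Section IV solves the problem for signals of given mean duration and, for a continuous likelihood ratio, the problem in which changes of decision are charged. Section V treats nonrandom switching times. Section VI compares procedures, and Section VII concludes. The theorems are proved in the Appendix.

## II. The Signal Model and the Optimality Criteria

Let $f$ and $g$ be distinct, mutually absolutely continuous densities with respect to a measure $\mu$. Let $s_n\in\{0,1\}$ indicate the presence of the signal at time $n$. A *scenario* is a rule that chooses $s_n$, possibly at random, from $s_1,Y_1,\dots,s_{n-1},Y_{n-1}$. Given this past and $s_n$, the observation $Y_n$ has density $f$ if $s_n=1$ and $g$ if $s_n=0$. Every nonrandom on/off pattern is a scenario.

Write $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$ and
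$$\Lambda_n=f(Y_n)/g(Y_n),\qquad \lambda_n=\log\Lambda_n,\qquad S_k=\lambda_1+\dots+\lambda_k .$$
Under $\mathsf P_0$ all observations have density $g$, and under $\mathsf P_1$ all have density $f$.

A *procedure* is a sequence $D=\{D_n\}$, where the $\mathcal F_n$-measurable variable $D_n\in[0,1]$ is the probability of declaring the signal present at time $n$. The class $\mathbb C(\alpha,\beta)$ consists of the procedures with
$$\limsup_{m\to\infty}\frac1m\sum_{n=1}^m\mathsf E_0D_n\le\alpha,\qquad \limsup_{m\to\infty}\frac1m\sum_{n=1}^m\mathsf E_1(1-D_n)\le\beta. \tag{1}$$

Suppose the signal is present at times $\nu+1,\dots,\nu+N$. The steady-state level accounts for $\beta N$ missed samples. We define the *cost of an appearance* as the worst expected excess over this number:
$$d_1(D;\beta)=\sup_{\nu\ge0}\ \sup_N\ \operatorname{ess\,sup}\ \mathsf E_1\Big[\sum_{n=\nu+1}^{\nu+N}(1-D_n-\beta)\,\Big|\,\mathcal F_\nu\Big]. \tag{2}$$
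Here $N\ge0$ ranges over bounded variables for which $\nu+N$ is a stopping time. As in Lorden's criterion, the essential supremum selects the worst history. Thus, whenever the signal appears and however it ends, at least $(1-\beta)\mathsf EN-d_1$ of its samples are detected on average. Similarly, the *cost of a disappearance* is
$$d_0(D;\alpha)=\sup_{\nu\ge0}\ \sup_N\ \operatorname{ess\,sup}\ \mathsf E_0\Big[\sum_{n=\nu+1}^{\nu+N}(D_n-\alpha)\,\Big|\,\mathcal F_\nu\Big]. \tag{3}$$

The problem is to minimize (2) and (3) over $\mathbb C(\alpha,\beta)$. Let $\beta_{\rm NP}(\alpha)$ be the miss probability of the level-$\alpha$ Neyman–Pearson test based on one observation. If $\beta\ge\beta_{\rm NP}(\alpha)$, repeating that test makes both costs zero.

## III. An Optimal Detection Procedure

A *test* $(\tau,\delta)$ consists of a stopping time $\tau\ge1$, finite under $\mathsf P_0$ and $\mathsf P_1$, and a terminal decision $\delta\in\{0,1\}$. Its error probabilities are $\mathsf P_0(\delta=1)$ and $\mathsf P_1(\delta=0)$. For real $a,b$ with $a+b\ge0$, the sequential probability ratio test (SPRT) is
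$$\tau=\inf\{k\ge1:S_k\notin[-a,b)\},\qquad \delta=\mathbf 1\{S_\tau\ge b\}. \tag{4}$$
Its expected sample sizes are finite [16].

Put $[x]=\min\{a,\max\{-b,x\}\}$. The *two-barrier CUSUM* is defined by $W_0=-b$ and
$$X_n=W_{n-1}+\lambda_n,\qquad W_n=[X_n],\qquad D_n^*=\mathbf 1\{X_n\ge0\}. \tag{5}$$
Let $K_i(m)$ be the number of maximal runs of the symbol $i$ in $s_1,\dots,s_m$.

**Theorem 1.** *Let $\alpha,\beta$ be the error probabilities of the SPRT (4), and put $d_i^*=\mathsf E_i\tau-1$.*

*(i) The procedure $D^*$ belongs to $\mathbb C(\alpha,\beta)$, and*
$$\min_{D\in\mathbb C(\alpha,\beta)}d_1(D;\beta)=d_1(D^*;\beta)=d_1^*,\qquad \min_{D\in\mathbb C(\alpha,\beta)}d_0(D;\alpha)=d_0(D^*;\alpha)=d_0^*.$$

*(ii) For every scenario and every $m$,*
$$\mathsf E\sum_{n\le m}s_n(1-D_n^*)\le\beta\,\mathsf E\sum_{n\le m}s_n+d_1^*\,\mathsf EK_1(m), \tag{6}$$
$$\mathsf E\sum_{n\le m}(1-s_n)D_n^*\le\alpha\,\mathsf E\sum_{n\le m}(1-s_n)+d_0^*\,\mathsf EK_0(m). \tag{7}$$
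*These bounds remain valid if the conditional law of $\lambda_n$ is stochastically larger than under $f$ when $s_n=1$, and stochastically smaller than under $g$ when $s_n=0$.*

*(iii) If $\lambda_1$ has a continuous distribution, every pair with $0<\alpha<1$ and $0<\beta\le\beta_{\rm NP}(\alpha)$ is attained by some $a,b$.*

No procedure in $\mathbb C(\alpha,\beta)$ satisfies (6) or (7) with a smaller constant. Indeed, apply (6) to a single signal that appears after time $\nu$ on a given event of $\mathcal F_\nu$ and lasts $N$ steps. This shows that its constant is at least $d_1(D;\beta)$. The argument for (7) is the same.

Any test yields a procedure, which we call its *reversal*. At time $n$, apply the test to $Y_n,Y_{n-1},\dots,Y_1$ and let $D_n$ be its decision, or $0$ if it has not stopped. Lemma 2 in the Appendix shows that $D^*$ is the reversal of the SPRT. Lemma 1 shows that the costs of any reversal are at most the expected sample sizes of the test, less one. Theorem 1 therefore contains the following result.

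**Corollary** (Wald and Wolfowitz [14]). *A test $(\tau',\delta')$ whose error probabilities do not exceed those of (4) has $\mathsf E_i\tau'\ge\mathsf E_i\tau$ for $i=0,1$.*

Our proof does not use the Wald–Wolfowitz theorem or its auxiliary Bayes problem.

*Remark 1.* Part (ii) covers signals of unknown intensity. In Gaussian noise, the procedure tuned to intensity $\theta>0$ satisfies (6) and (7) for all intensities $\theta_n\ge\theta$, even fluctuating ones. It is therefore exactly minimax over this class.

*Remark 2.* The first alarm $T=\inf\{n:D_n^*=1\}$ obeys a local false alarm constraint of the type used in [1]. Each $D_n^*$ is nondecreasing in every $\lambda_j$, and $\mathsf E_0D_n^*\le\alpha$. Harris's inequality [18] then gives $\mathsf P_0(T\le\ell+m\mid T>\ell)\le m\alpha$ for all $\ell$.

## IV. Two Variants of the Problem

### A. Signals of Given Mean Duration

For $0<q<1$ and $r>0$, let $\mathcal S(q,r)$ be the set of scenarios with
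$$\mathsf P(s_n=1)=q,\qquad \mathsf P(s_n=0,\ s_{n+1}=1)\le r\qquad\text{for all }n.$$
For a stationary ergodic signal that is present a fraction $q$ of the time, the second condition says that the mean duration is at least $q/r$. The geometric law is one possibility among many.

Fix positive losses with $L_0+L_1=1$. The error at time $n$ is
$$\mathcal E_n(D)=L_0\,\mathsf E(1-s_n)D_n+L_1\,\mathsf Es_n(1-D_n).$$
For a test with error probabilities $\alpha,\beta$, put
$$\mathcal B(\tau,\delta)=L_0\{(1-q)\alpha+r(\mathsf E_0\tau-1)\}+L_1\{q\beta+r(\mathsf E_1\tau-1)\}. \tag{8}$$
This is Wald's Bayes risk with priors and losses interchanged. The priors are $L_0,L_1$, the losses are $1-q$ and $q$, and each observation after the first costs $r$. Let $\mathcal B_n$ be its minimum over tests with $\tau\le n$, and $\mathcal B_\infty$ its minimum over all tests. The latter is attained by an SPRT [14], [15].

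**Theorem 2.** *For every $n$,*
$$\min_D\ \max_{\mathcal S(q,r)}\mathcal E_n(D)=\mathcal B_n .$$
*The reversal of the truncated Bayes test attains the minimum. A single scenario is least favorable for all $n$ and all $L_0,L_1$. If (4) is the SPRT attaining $\mathcal B_\infty$, then*
$$\mathcal B_\infty\le\mathcal B_n\le\sup_{\mathcal S(q,r)}\mathcal E_n(D^*)\le\mathcal B_\infty+\mathsf P_1(\tau>n).$$

Thus the two-barrier CUSUM is exactly minimax in the steady state, and its barriers come from the classical Bayes testing problem.

### B. A Charge for Changing the Decision

In practice each opening or closing of a track has a price $\kappa\ge0$. For a $\{0,1\}$-valued procedure with $D_0=0$, define
$$\mathrm{loss}_n=L_0(1-s_n)D_n+L_1s_n(1-D_n)+\kappa|D_n-D_{n-1}|.$$
We allow a loss of $c>0$ per switch of the signal and minimize the remaining loss rate
$$v(D)=\limsup_{m\to\infty}\ \frac1m\sup\ \mathsf E\sum_{n=1}^m\{\mathrm{loss}_n-c|s_{n+1}-s_n|\},$$
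where the supremum is over all scenarios. Write $\pi(p,\Lambda)=p\Lambda/(1-p+p\Lambda)$.

**Theorem 3.** *Let $\lambda_1$ have a continuous distribution. There are closed intervals $I_0,I_1\subset[0,1]$ and thresholds $0\le h_1\le h_0\le\infty$ such that, for any $p_1\in[0,1]$, the following procedure minimizes $v(D)$:*
$$\pi_n=\pi(p_n,\Lambda_n),\qquad D_n=\mathbf 1\{\pi_n\ge h_{D_{n-1}}\},\qquad p_{n+1}=\text{the point of }I_{D_n}\text{ nearest to }\pi_n. \tag{9}$$

On the log-odds scale, (9) is the recursion (5) with hysteresis and with barriers that depend on the current decision. Its parameters are determined by a fixed-point equation and are not explicit.

## V. Nonrandom Appearance and Disappearance Points

First we keep the worst history but make the duration nonrandom. Let $\tilde d_1(D;\beta)$ be (2) with $N$ restricted to constants, so that $\tilde d_1\le d_1$. Little can be gained from this restriction.

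**Theorem 4.** *Let the SPRT (4) have error probabilities $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $f$ and $g$, such that every $D\in\mathbb C(\alpha,\beta)$ satisfies*
$$\tilde d_1(D;\beta)\ge d_1^*-C\beta\,(1+|\log\alpha|+|\log\beta|).$$

Hence $D^*$ is optimal for this criterion to within $o(1)$ samples as $\alpha,\beta\to0$ with $\beta\log\alpha\to0$.

Next we make both points nonrandom and average over the history. Under $\mathsf E^\nu$, the first $\nu$ observations have density $g$ and the rest have density $f$. Define
$$\bar d_1(D;\beta)=\sup_{\nu,N\ge0}\ \sum_{n=\nu+1}^{\nu+N}\{\mathsf E^\nu(1-D_n)-\beta\}.$$
For real $\ell\ge1$, put $M=\lceil\ell\rceil$, $\omega_1=\dots=\omega_{M-1}=1$ and $\omega_M=\ell-M+1$. The *moving Shiryaev–Roberts procedure* with threshold $h>0$ is
$$R_n=\sum_{k=1}^M\omega_k\,\Lambda_n\Lambda_{n-1}\cdots\Lambda_{n-k+1},\qquad \bar D_n=\mathbf 1\{R_n\ge h\}. \tag{10}$$
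For $n<M$, the missing observations are simulated from $g$ and averaged out. Let $\beta_k$ be the probability that $R_n<h$ when the latest $k$ observations have density $f$ and the earlier ones have density $g$.

**Theorem 5.** *Let $\alpha=\mathsf E_0\bar D_n$ and $\beta=\beta_M$. Then $\bar D\in\mathbb C(\alpha,\beta)$ and*
$$\min_{D\in\mathbb C(\alpha,\beta)}\bar d_1(D;\beta)=\bar d_1(\bar D;\beta)=\sum_{k=1}^{M-1}(\beta_k-\beta).$$
*Inequality (6) holds for $\bar D$, with this constant, for every nonrandom pattern $\{s_n\}$. If $\lambda_1$ has a continuous distribution, every pair in Theorem 1(iii) is attained by some $\ell,h$.*

*Remark 3.* Exchanging $f$ and $g$ gives the corresponding result for disappearances, with a different statistic. The proof sums over change points, as in [17]. A truncated Shiryaev–Roberts statistic also arises in [7], for a survival-weighted probability of stopping within a window.

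## VI. Comparison with Alternative Procedures

*Binary observations.* Suppose a sensor reports $s_n$ correctly with probability $p>1/2$. Put $\eta=\log\{p/(1-p)\}$ and take $a=b=(k-\frac12)\eta$ for an integer $k\ge1$. Then (5) is a saturating up/down counter with $2k$ states. The gambler's ruin formulas give
$$\alpha=\beta=\frac1{1+e^{k\eta}},\qquad d_0^*=d_1^*=\frac{k(1-2\alpha)}{2p-1}-1.$$
For $p=3/4$ and $k=2$, the error probabilities are $0.1$ and each switch costs $2.2$ errors. By Theorem 1, no procedure in $\mathbb C(0.1,0.1)$ does better, whatever its memory.

*Gaussian observations.* Let $g=\mathcal N(0,1)$ and $f=\mathcal N(\theta,1)$ with $\theta>0$ fixed, and let $\alpha=\beta\to0$. Standard SPRT asymptotics give $d_i^*\sim2|\log\alpha|/\theta^2$.

The finite moving average (FMA) rule compares the sum of the last $L$ observations with a threshold. Let $z$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$, so that $z^2\sim2|\log\alpha|$. Membership in $\mathbb C(\alpha,\alpha)$ requires a threshold of at least $z\sqrt L$ and a window $L\ge4z^2/\theta^2$. A very negative $Y_\nu$ blinds the rule for $L-1$ steps, so
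$$d_1\ge(L-1)(1-\alpha)\ge(4+o(1))\,d_1^*.$$

Even after averaging over the history, each of the first $\lfloor(z-\sqrt z)\sqrt L/\theta\rfloor$ signal samples is missed with probability at least $\Phi(\sqrt z)$. Hence $\bar d_1\ge(2+o(1))d_1^*$. This is the half-window effect, studied for stationary switching in [19].

The non-restarting CUSUM without an upper barrier has $d_0=\infty$, because the history can make its statistic arbitrarily large.

## VII. Conclusion

For two known densities and switching times that may depend on the past, deciding continually whether a signal is present has the same exact solution as Wald's testing problem with time reversed. The steady-state errors are Wald's error probabilities, and the costs of switching are his expected sample sizes less one. The optimal procedure stores one number and needs no model for the duration. For nonrandom switching times, the exact optimum for appearances is a moving Shiryaev–Roberts sum. Dependent noise and signals with more than two states are not covered here.

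## Appendix

**Lemma 1.** *Let $D$ be the reversal of a test $(\tau,\delta)$ with error probabilities $\alpha,\beta$. Then $\mathsf E_0D_n\uparrow\alpha$, $\mathsf E_1(1-D_n)\to\beta$, and*
$$d_1(D;\beta)\le\mathsf E_1\tau-1,\qquad d_0(D;\alpha)\le\mathsf E_0\tau-1.$$

*Proof.* We have $\mathsf E_0D_n=\mathsf P_0(\tau\le n,\delta=1)\uparrow\alpha$. Put $e_k=\mathsf P_1(\tau\le k,\delta=0)$. At time $n+k$, the first $k$ observations read by the test are independent of $\mathcal F_n$. Therefore
$$e_k\le\mathsf E_1[1-D_{n+k}\mid\mathcal F_n]\le e_k+\mathsf P_1(\tau>k). \tag{A.1}$$
The number $\beta$ lies in the same interval, so taking $n=0$ gives $\mathsf E_1(1-D_k)\to\beta$.

Assume $\mathsf E_1\tau<\infty$. By (A.1), the series
$$U_n=\sum_{k\ge1}\{\mathsf E_1[1-D_{n+k}\mid\mathcal F_n]-\beta\}$$
converges absolutely. Moreover, all $U_n$ lie in one fixed interval of length $\sum_{k\ge1}\mathsf P_1(\tau>k)=\mathsf E_1\tau-1$. They satisfy
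$$U_{n-1}=\mathsf E_1[1-D_n-\beta+U_n\mid\mathcal F_{n-1}].$$
By optional stopping, the conditional expectation in (2) equals $U_\nu-\mathsf E_1[U_{\nu+N}\mid\mathcal F_\nu]$, which is at most $\mathsf E_1\tau-1$. The bound on $d_0$ is symmetric. ∎

**Lemma 2.** *Start (5) from any $W_0=w\in[-b,a]$. If the SPRT applied to $Y_n,\dots,Y_1$ stops, then $D_n^*$ is its decision. Otherwise $D_n^*=\mathbf 1\{w+S_n\ge0\}$. The function*
$$\psi(w)=\sum_{k\ge1}\mathsf P_1(\tau>k,\ w+S_k<0)$$
*is nonincreasing, has $\psi(-b)=d_1^*$ and $\psi(a)=0$, and satisfies*
$$\psi(w)=\mathsf E_1\big\{\mathbf 1\{w+\lambda_1<0\}-\beta+\psi([w+\lambda_1])\big\}. \tag{A.2}$$

*Proof.* Let $\bar S_k=\lambda_n+\dots+\lambda_{n-k+1}$, and consider the inequality $W_{n-k}+\bar S_k\ge0$.

- For $k=1$, it says that $D_n^*=1$.
- It is true if $\bar S_k\ge b$ and false if $\bar S_k<-a$.
- Otherwise $-\bar S_k\in(-b,a]$, so for $k<n$ it is equivalent to $X_{n-k}+\bar S_k\ge0$. This is the same inequality with $k+1$ in place of $k$.

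The first claim follows by induction on $k$.

On $\{\tau>k\}$ we have $-a\le S_k<b$, which gives the values of $\psi$ at the barriers. By the first claim,
$$\mathsf P_1(X_k<0\mid W_0=w)=e_k+\mathsf P_1(\tau>k,\ w+S_k<0).$$
Hence $\psi(w)$ differs by a constant from $\sum_k\{\mathsf P_1(X_k<0\mid W_0=w)-\beta\}$. Conditioning on $Y_1$ gives (A.2). ∎

### Proof of Theorem 1

*(i)* For $w=-b$, an unfinished test gives $D_n^*=0$. So $D^*$ is the reversal of the SPRT, and Lemma 1 gives $D^*\in\mathbb C(\alpha,\beta)$ and the upper bounds on its costs. It remains to prove the lower bounds.

Put $A=e^{-b}$, $B=e^a$, $V_n=e^{X_n}$ and $Z_n=e^{W_n}$. Then
$$V_n=Z_{n-1}\Lambda_n,\qquad Z_n=V_n+\Delta_n-\Delta_n',\qquad \Delta_n=(A-V_n)^+,\quad \Delta_n'=(V_n-B)^+ .$$
One can read $\Delta_n$ as a mass of signals that appear at the lower barrier, and $\Delta_n'$ as a mass that disappears at the upper one. Set $\Delta_0=A$ and $\Gamma_m=\sum_{n=0}^m\mathsf E_0\Delta_n$.

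By induction, $V_n\le A\max_{k\le n}\Lambda_n\cdots\Lambda_{n-k+1}$. Consequently
$$\Gamma_m\ge\zeta Am,\qquad \zeta=\mathsf E_0\Big(1-\sup_{k\ge1}e^{S_k}\Big)^+. \tag{A.3}$$
The maximal inequality for the martingale $e^{S_k}$ gives $\mathsf P_0(\sup_{k\ge1}e^{S_k}\ge x\mid Y_1)\le\Lambda_1/x$. Therefore $\zeta\ge\int_0^1\mathsf E_0(1-\Lambda_1/x)^+dx$, which is positive because $\mathsf P_0(\Lambda_1<1)>0$.

Let $D\in\mathbb C(\alpha,\beta)$ have $d=d_1(D;\beta)<\infty$. Fix $m$, and define $U_m=0$ and
$$U_{n-1}=\big(\mathsf E_1[1-D_n-\beta+U_n\mid\mathcal F_{n-1}]\big)^+ .$$
Then $U_\nu$ equals the conditional expectation in (2) when $\nu+N$ is the first $n\ge\nu$ with $U_n=0$. Hence $0\le U_n\le d$.

For bounded $\mathcal F_n$-measurable $\xi$, a change of measure gives $\mathsf E_0V_n\xi=\mathsf E_0\{Z_{n-1}\mathsf E_1[\xi\mid\mathcal F_{n-1}]\}$. It follows that
$$\begin{aligned}\mathsf E_0V_n(1-D_n-\beta)&\le\mathsf E_0Z_{n-1}U_{n-1}-\mathsf E_0V_nU_n\\&\le\mathsf E_0Z_{n-1}U_{n-1}-\mathsf E_0Z_nU_n+d\,\mathsf E_0\Delta_n .\end{aligned}$$
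Summing over $n$ yields
$$\sum_{n=1}^m\mathsf E_0V_n(1-D_n-\beta)\le d\,\Gamma_m. \tag{A.4}$$

Now repeat the computation with $D^*$, $\psi(W_n)$ and $d_1^*$ in place of $D$, $U_n$ and $d$. The first inequality becomes an equality by (A.2). So does the second, because $\psi(W_n)=d_1^*$ on $\{\Delta_n>0\}$ and $\psi(W_n)=0$ on $\{\Delta_n'>0\}$. Thus
$$\sum_{n=1}^m\mathsf E_0V_n(1-D_n^*-\beta)=d_1^*\Gamma_m-\mathsf E_0Z_m\psi(W_m)\ge d_1^*(\Gamma_m-B). \tag{A.5}$$

Since $D_n^*=\mathbf 1\{V_n\ge1\}$, we have $V_n(D_n^*-D_n)\ge D_n^*-D_n$. Subtracting (A.5) from (A.4) gives
$$(d-d_1^*)\Gamma_m+Bd_1^*\ \ge\ \sum_{n=1}^m\mathsf E_0(D_n^*-D_n)\ \ge\ -o(m).$$
The last step uses $\mathsf E_0D_n^*\to\alpha$ and the first constraint in (1). By (A.3), $d\ge d_1^*$.

For $d_0$, start the recursion at $W_0=a$ and exchange $f$ with $g$. Replace $V_n$, $Z_n$, $D_n$, $D_n^*$ by $1/V_n$, $1/Z_n$, $1-D_n$, $1-D_n^*$, and replace $\psi$ by
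$$\psi_0(w)=\sum_{k\ge1}\mathsf P_0(\tau>k,\ w+S_k\ge0).$$
The same argument applies, now with the second constraint in (1). The decision at $V_n=1$ does not affect it.

*(ii)* The function $x\mapsto\mathbf 1\{x<0\}+\psi([x])$ is nonincreasing. So (A.2) gives, also for stochastically larger $\lambda_n$,
$$\mathsf Es_n(1-D_n^*-\beta)\le\mathsf Es_n\{\psi(W_{n-1})-\psi(W_n)\}.$$
Along each run of ones, the differences in braces telescope to at most $d_1^*$. This proves (6). Using $\psi_0$ proves (7).

*(iii)* Parametrize (4) by $b$ and $t=a+b\ge0$. The sums $S_k$ have no atoms, so both error probabilities are jointly continuous in $(b,t)$. We use Wald's inequalities [16] and the trivial lower bound:
$$\mathsf P_0(\lambda_1\ge b)\le\mathsf P_0(\delta=1)\le e^{-b},\qquad \mathsf P_1(\delta=0)\le e^{-a}.$$
They show that $\mathsf P_0(\delta=1)=\alpha$ has a solution $b$ for each $t$, and that all solutions lie in a bounded set independent of $t$.

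Two solutions for the same $t$ give nested events $\{\delta=1\}$ of equal $\mathsf P_0$-probability. These events are decided at a finite time, so their $\mathsf P_1$-probabilities are also equal. The miss probability is therefore a function of $t$ alone, and it is continuous by compactness. It equals $\beta_{\rm NP}(\alpha)$ at $t=0$ and is at most $e^{b-t}$, which tends to zero. The intermediate value theorem completes the proof. ∎

### Proof of Theorem 2

*Upper bound.* Let $D$ be the reversal of a test, and put $\phi_j=\mathsf E_1[1-D_n\mid\mathcal F_j]$, regarded as a function of $Y_1,\dots,Y_j$. In any scenario $\mathsf Es_j\phi_j=\mathsf Es_j\phi_{j-1}$, because $Y_j$ has density $f$ when $s_j=1$. Hence, in $\mathcal S(q,r)$,
$$\mathsf Es_n(1-D_n)=q\phi_0+\sum_{j=1}^{n-1}\mathsf E(s_{j+1}-s_j)\phi_j .$$
Since $\mathsf E(s_{j+1}-s_j)=0$, we may subtract $e_{n-j}$ from $\phi_j$. By (A.1), the $j$th term is then at most $r\,\mathsf P_1(\tau>n-j)$. Also $\phi_0\le\beta+\mathsf P_1(\tau>n)$.

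Disappearances have the same probability as appearances, so the same argument gives $\mathsf E(1-s_n)D_n\le(1-q)\alpha+r(\mathsf E_0\tau-1)$. Altogether,
$$\mathcal E_n(D)\le\mathcal B(\tau,\delta)+\mathsf P_1(\tau>n).$$
Applying this to the truncated and untruncated Bayes tests gives both upper bounds.

*Lower bound.* We first describe how a scenario can move the posterior. Let $\pi_n=\mathsf P(s_n=1\mid\mathcal F_n)$, and let $p_{n+1}\in[0,1]$ be $\mathcal F_n$-measurable. Choose the switching probabilities
$$\frac{(p_{n+1}-\pi_n)^+}{1-\pi_n}\ \text{ if }s_n=0,\qquad \frac{(\pi_n-p_{n+1})^+}{\pi_n}\ \text{ if }s_n=1. \tag{A.6}$$
Then $\mathsf P(s_{n+1}=1\mid\mathcal F_n)=p_{n+1}$. An appearance has probability $\mathsf E(p_{n+1}-\pi_n)^+$, and a disappearance has probability $\mathsf E(\pi_n-p_{n+1})^+$.

Start with $\mathsf P(s_1=1)=p_1=q$. Suppose $\mathsf E\pi_n=q$, so that $\mathsf E(q-\pi_n)^+=\mathsf E(\pi_n-q)^+$. If this number is at most $r$, put $l_n=u_n=q$. Otherwise choose $l_n<q<u_n$ with
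$$\mathsf E(l_n-\pi_n)^+=\mathsf E(\pi_n-u_n)^+=r.$$
Let $p_{n+1}$ be the point of $[l_n,u_n]$ nearest to $\pi_n$. Then $\mathsf Ep_{n+1}=q$. The resulting scenario lies in $\mathcal S(q,r)$ and does not depend on the losses.

For $x,y\ge0$, define
$$G_n(x,y)=\mathsf E\min\{x(1-\pi_n),y\pi_n\},\qquad H_n(x,y)=\mathsf E\min\{x(1-p_n),yp_n\}.$$
In this scenario every procedure has $\mathcal E_n(D)\ge G_n(L_0,L_1)$. Bayes' formula gives
$$G_n(x,y)=\int H_n(xg,yf)\,d\mu,\qquad H_1(x,y)=\min\{x(1-q),yq\}. \tag{A.7}$$
We claim that
$$H_{n+1}(x,y)=\min\{x(1-q),\ yq,\ r(x+y)+G_n(x,y)\}. \tag{A.8}$$
By homogeneity, take $x+y=1$. Then $\min\{x(1-p),yp\}=\min\{x,p\}-xp$, so (A.8) is equivalent to
$$\mathsf E\min\{x,p_{n+1}\}=\min\big\{x,\ q,\ r+\mathsf E\min\{x,\pi_n\}\big\}.$$
The left side never exceeds $\min\{x,q\}$. There are three cases.

- If $x\le l_n$, the left side is $x$, and the third entry is $r+x-\mathsf E(x-\pi_n)^+\ge x$.
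- If $x\ge u_n$, the left side is $q$, and the third entry is $r+q-\mathsf E(\pi_n-x)^+\ge q$.
- If $l_n<x<u_n$, the left side is $\mathsf E\min\{x,\pi_n\}+\mathsf E(l_n-\pi_n)^+$, which is the third entry.

Equations (A.7) and (A.8) are exactly the backward induction equations for minimizing (8), with weights $x,y$ in place of $L_0,L_1$, over tests with $\tau\le n$. The three entries in (A.8) correspond to deciding $1$, deciding $0$, and paying for another observation. Hence $G_n(L_0,L_1)=\mathcal B_n$. ∎

### Proof of Theorem 3

*A fixed point.* Let $\mathcal K$ be the set of pairs $J=(J_0,J_1)$ of concave $c$-Lipschitz functions on $[0,1]$ such that $J_0(0)=0$ and $J_0-J_1$ is nondecreasing with values in $[-\kappa,\kappa]$. This set is convex and compact in the uniform norm. For $J\in\mathcal K$, define
$$Q_0(\pi)=L_1\pi+J_0(\pi),\qquad Q_1(\pi)=L_0(1-\pi)+J_1(\pi),\qquad G_j=\min\{Q_j,\ \kappa+Q_{1-j}\},$$
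$$F_j(p)=\mathsf E_0\{(1-p+p\Lambda_1)\,G_j(\pi(p,\Lambda_1))\},\qquad (\mathcal TJ)_j(\pi)=\max_{p\in[0,1]}\{F_j(p)-c|p-\pi|\}.$$

An affine function with endpoint values $t_0,t_1$, put in place of $G_j$, makes the integrand equal to $(1-p)t_0+p\Lambda_1t_1$. Since $G_j$ is an infimum of affine functions, $F_j$ is concave.

Let $I_j$ be the interval from a maximizer of $F_j(p)-cp$ to a maximizer of $F_j(p)+cp$. The maximum in $(\mathcal TJ)_j(\pi)$ is attained at the point of $I_j$ nearest to $\pi$. The derivative of $(\mathcal TJ)_j$ is therefore $F_j'$ truncated to $[-c,c]$.

The difference $G_0-G_1$ is $Q_0-Q_1$ truncated to $[-\kappa,\kappa]$, so it is nondecreasing. The difference $F_0-F_1$ is its expectation at $\pi(p,\Lambda_1)$ under $(1-p)\mathsf P_0+p\mathsf P_1$. This is nondecreasing in $p$, because $\Lambda_1$ is stochastically larger under $\mathsf P_1$. Truncation preserves $F_0'\ge F_1'$, and the bound $\kappa$ survives each step.

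Hence $J\mapsto\mathcal TJ-(\mathcal TJ)_0(0)$ maps $\mathcal K$ continuously into itself. Schauder's theorem gives $J\in\mathcal K$ and a constant $v$ with $\mathcal TJ=J+v$.

*Lower bound.* Given $D$, use (A.6) with $p_{n+1}$ equal to the point of $I_{D_n}$ nearest to the posterior $\pi_n$. Then
$$\begin{aligned}\mathsf EF_{D_{n-1}}(p_n)=\mathsf EG_{D_{n-1}}(\pi_n)&\le\mathsf E\{\mathrm{loss}_n+J_{D_n}(\pi_n)\}\\&=\mathsf E\{\mathrm{loss}_n-c|s_{n+1}-s_n|+F_{D_n}(p_{n+1})\}-v.\end{aligned}$$
Summing over $n$ gives $v(D)\ge v$.

*Upper bound.* For a concave function $\varphi$, let $\varphi^{[s]}(x)=\varphi(x)+(s-x)\varphi'(x)$ be its tangent at $x$, evaluated at $s$. We use right derivatives, except at $x=1$. Put
$$h_j=\inf\{\pi\in[0,1):Q_0(\pi)-Q_1(\pi)\ge(1-2j)\kappa\},\qquad \inf\emptyset=\infty,$$
and run (9) in an arbitrary scenario. Since $Q_0-Q_1$ is increasing, $D_n$ selects the branch of $G_{D_{n-1}}$ that determines its tangent at $\pi_n$. Thus
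$$G_{D_{n-1}}^{[s_n]}(\pi_n)=\mathrm{loss}_n+J_{D_n}^{[s_n]}(\pi_n).$$

The remark on affine functions and dominated convergence give
$$F_j^{[s]}(p)=\mathsf E_sG_j^{[s]}(\pi(p,\Lambda_1)),\qquad s=0,1.$$
Also, $F_j$ is differentiable on $(0,1)$, because $G_j$ has countably many corners and $\Lambda_1$ has no atoms.

The tangent to $J_{D_n}+v$ at $\pi_n$ lies above $F_{D_n}$ and touches it at $p_{n+1}$. It therefore coincides with the tangent to $F_{D_n}$ at that point if $0<p_{n+1}<1$, and dominates that tangent on $[0,1]$ otherwise. Its slope lies in $[-c,c]$. With $\Theta_n=F_{D_{n-1}}^{[s_n]}(p_n)$, we obtain
$$\mathsf E\Theta_n=\mathsf E\{\mathrm{loss}_n+J_{D_n}^{[s_n]}(\pi_n)\}\ge\mathsf E\{\mathrm{loss}_n-c|s_{n+1}-s_n|+\Theta_{n+1}\}-v.$$
The $\Theta_n$ are uniformly bounded, so summing shows that (9) has $v(D)\le v$. ∎

### Proof of Theorem 4

Use the notation of the proof of Theorem 1, and let $\rho=\int\sqrt{fg}\,d\mu<1$. Fix an integer $N\ge1$. Since $Z_j\le V_j+\Delta_j$ for $j\ge1$ and $Z_0=\Delta_0$,
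$$V_n\le\sum_{j=0}^{n-1}\Delta_j\Lambda_{j+1}\cdots\Lambda_n=V_n'+V_n'',$$
where $V_n'$ collects the terms with $n-j\le N$. As $\Delta_j\le A$, we have $\mathsf E_0\sqrt{V_n''}\le\sqrt A\,\rho^N/(1-\rho)$.

Write $\tilde d=\tilde d_1(D;\beta)$. Changing the measure after time $j$ in each term gives
$$\sum_{n=1}^m\mathsf E_0V_n'(1-D_n)\le(\tilde d+\beta N)\Gamma_m.$$
On the other hand,
$$V_n'(1-D_n)+D_n\ge\min\{V_n',1\}\ge\min\{V_n,1\}-\sqrt{V_n''},$$
and $\min\{V_n,1\}=V_n(1-D_n^*)+D_n^*$. By (A.5) and (1),
$$(\tilde d+\beta N-d_1^*)\,\Gamma_m\ge-m\sqrt A\,\frac{\rho^N}{1-\rho}-o(m).$$
Now (A.3) and Wald's inequality $A\ge\alpha$ yield
$$\tilde d\ge d_1^*-\beta N-\frac{\rho^N}{\zeta(1-\rho)\sqrt\alpha}.$$
Choose $N=\lceil\log(\beta\sqrt\alpha)/\log\rho\rceil$. Both $\zeta$ and $\rho$ depend only on $f$ and $g$. ∎

### Proof of Theorem 5

The statistic $R_n$ increases in each $\Lambda_j$, and $\Lambda_j$ is stochastically larger under $f$. Hence $\beta_1\ge\beta_2\ge\cdots$, with $\beta_k=\beta$ for $k\ge M$. It follows that $\bar D\in\mathbb C(\alpha,\beta)$ and that $\bar d_1(\bar D;\beta)$ equals $\bar d:=\sum_{k<M}(\beta_k-\beta)$. By the same monotonicity, earlier signals can only reduce the miss probabilities. This gives (6) for nonrandom patterns.

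For any $D$ and $n\ge M$, a change of measure gives
$$\mathsf E_0R_n(1-D_n)=\sum_{k=1}^M\omega_k\,\mathsf E^{n-k}(1-D_n).$$
For $D=\bar D$ this equals $\bar d+\beta\ell$. In general, sum over $M\le n\le m$ and group the terms by $\nu=n-k$. Apart from a bounded number of terms, each group has the form $\sum_k\omega_k\mathsf E^\nu(1-D_{\nu+k})$. Subtracting $\beta\ell$ from it leaves a convex combination of the sums defining $\bar d_1$ with $N=M-1$ and $N=M$. Therefore
$$\sum_{n=M}^m\mathsf E_0R_n(1-D_n)\le m\{\bar d_1(D;\beta)+\beta\ell\}+O(1).$$
Since $R_n(\bar D_n-D_n)\ge h(\bar D_n-D_n)$ for $n\ge M$, every $D\in\mathbb C(\alpha,\beta)$ satisfies
$$m\{\bar d_1(D;\beta)-\bar d\}+O(1)\ge h\sum_{n=M}^m\mathsf E_0(\bar D_n-D_n)\ge-o(m).$$
This proves optimality.

Finally, suppose $\lambda_1$ has a continuous distribution. Then so does $R_n$, and both error probabilities are continuous in $(\ell,h)$. The thresholds of level $\alpha$ stay in a compact subset of $(0,\infty)$, because $R_n\ge\Lambda_n$ and $\mathsf E_0\sqrt{R_n}\le\rho/(1-\rho)$. As in Theorem 1(iii), the miss probability at level $\alpha$ is a continuous function of $\ell$. It equals $\beta_{\rm NP}(\alpha)$ at $\ell=1$. It tends to zero as $\ell\to\infty$, because $S_k\to\infty$ under $\mathsf P_1$. ∎
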